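# Approximability of factorized tensor robust PCA: matching bounds in the tube length

Claude

*Autonomous unpublished manuscript*

**Abstract** The factorized model of tensor robust PCA (TriFac) adds a bound $r$ on the tubal rank to the convex model based on the tubal nuclear norm. We determine, as a power of the tube length $d_3$, how close a polynomial-time algorithm can come to its optimum on worst-case $d_1\times d_2\times d_3$ data. With the standard regularization weight, truncating the convex solution is within a factor $O(\sqrt{d_1d_2}\,d_3^{1/4})$ of optimal. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm attains $\mathrm{poly}(d_1d_2)\,d_3^{1/4-\delta}$, when $r$ is part of the input and the output must respect it. For pure $l_1$ approximation the corresponding exponent is $1/2$, and a reweighted t-SVD attains $O(r^{3/2}\sqrt{d_3})$ for all $d_1,d_2$. If random 3-SAT with $N^s$ clauses is hard to refute for some $1<s<3$, a positive power of $d_3$ is unavoidable even for $9\times9$ frontal slices.

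## 1 Introduction

Videos, medical scans and other multi-way measurements often combine a low-rank signal with gross errors. Tensor robust PCA (TRPCA) separates the two. Given $\mathcal M\in\mathbb R^{d_1\times d_2\times d_3}$, the convex model of Lu et al. [12] minimizes

$$F(\mathcal L):=\|\mathcal L\|_\star+\lambda\|\mathcal M-\mathcal L\|_1, \tag{1}$$

where $\|\cdot\|_\star$ is the tubal nuclear norm (TNN). The standard weight is $\lambda=1/\sqrt{\max\{d_1,d_2\}d_3}$.

To avoid full SVDs, Wang, Jin and Yang [19] write $\mathcal L=\mathcal P*\mathcal C*\mathcal Q^\top$ with a core of size $r\times r\times d_3$. Their model, TriFac, is non-convex, so they ask how far the output of their algorithm is from its optimum. They show that TriFac agrees with (1) when $r$ is at least the tubal rank of the convex solution. For general data they state an additive bound. That bound is at least $(1+\lambda)\|\mathcal M\|_1$, so the point $\mathcal L=\mathbf 0$ also meets it. This leaves open which guarantee an efficient algorithm can have.

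For matrices, the $l_1$ error can be approximated within a factor depending only on the rank [13]. Since the t-SVD acts on each Fourier slice separately, one might expect the tube length to play no role, as in least squares. We show that it costs a polynomial factor, and we find the exponent.

Our contributions are the following.

1. Truncating the convex solution approximates TriFac within $2+3\sqrt{\min\{\lambda,1\}d_1d_2d_3}$ (Theorem 1). For the $l_1$ error alone, a reweighted t-SVD is within $185r^{3/2}\sqrt{d_3}$ (Theorem 2).
2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the resulting exponents of $d_3$ are optimal, even if any polynomial in $d_1d_2$ is allowed as an extra factor (Theorem 3). They are $1/4$ for TriFac with the standard weight and $1/2$ for the $l_1$ error. This is the main result. Here $r$ is part of the input.
3. For slices of fixed size, a small enough power of $d_3$ would give an algorithm that refutes sparse random formulas (Theorem 4).

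The lower bound places an independent random test of a Boolean formula at each frequency. A satisfying assignment, written into one frontal slice of outliers, passes all tests at once. If there is no such assignment, the outliers must memorize the random tests. An $l_1$ budget $\kappa$ stores only about $\kappa^2\log d_3$ bits, which forces $\kappa$ to be about $\sqrt{d_3}$.

Section 2 fixes notation and reviews earlier work. Section 3 presents the model and the algorithms, and Sect. 4 proves the upper and lower bounds. Section 5 gives extensions, and Sect. 6 concludes.

## 2 Tensor SVD and related works

### 2.1 Notations and tensor SVD

We write $[n]=\{1,\dots,n\}$, use $\sigma_k$ for the $k$th largest singular value, and take logarithms to be natural unless a base is shown. Frontal slices are indexed by $\mathbb Z_{d_3}$. The Fourier slices of $\mathcal T$ are

$$\widetilde{\mathcal T}(\omega)=\sum_{k}\mathcal T(:,:,k)\,e^{-2\pi\mathrm i\omega k/d_3},\qquad\omega\in\mathbb Z_{d_3}.$$

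A tensor is real exactly when its slices at $\omega$ and $-\omega$ are complex conjugates.

**Definition 1** (*Tubal rank and norms* [10, 12]) The tubal rank, spectral norm and TNN are

$$r_{\mathrm t}(\mathcal T)=\max_\omega\operatorname{rank}\widetilde{\mathcal T}(\omega),\qquad\|\mathcal T\|=\max_\omega\|\widetilde{\mathcal T}(\omega)\|,\qquad\|\mathcal T\|_\star=\frac1{d_3}\sum_\omega\|\widetilde{\mathcal T}(\omega)\|_*.$$

The norms $\|\cdot\|_1$ and $\|\cdot\|_{\mathrm F}$ are entrywise. Parseval's identity gives $\|\mathcal T\|_{\mathrm F}^2=d_3^{-1}\sum_\omega\|\widetilde{\mathcal T}(\omega)\|_{\mathrm F}^2$. A coordinate tensor has norm one in all four norms. Hence

$$\max\{\|\mathcal T\|,\|\mathcal T\|_{\mathrm F},\|\mathcal T\|_\star\}\le\|\mathcal T\|_1\le\sqrt{d_1d_2d_3}\,\|\mathcal T\|_{\mathrm F},\qquad\|\mathcal T\|_{\mathrm F}^2\le\|\mathcal T\|\,\|\mathcal T\|_\star. \tag{2}$$

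**Definition 2** (*Truncated t-SVD*) The tensor $[\mathcal T]_r$ keeps $r$ leading singular triples of each Fourier slice. The choices at $\pm\omega$ are conjugate, so that the result is real.

By the Eckart–Young theorem, $[\mathcal T]_r$ is a nearest tensor of tubal rank at most $r$ in both $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$.

### 2.2 Related works

Recovery theorems for convex TRPCA [12] and for factorized gradient methods [20] assume an incoherent signal and sparse, well-spread outliers. We make no assumption on $\mathcal M$.

The closest worst-case results concern matrices. Best rank-one approximation in the $l_1$-norm is NP-hard [8]. Polynomial-time algorithms achieve the factor $\mathrm{poly}(r)\log d$ [17] and the factor $\mathrm{poly}(r)$ [13]; see also [4]. For fixed $r$ and polynomially bounded integer entries there is an approximation scheme [3], and [2] gives schemes for other entrywise norms. The tensor algorithms of [18] use other notions of rank. We know of no earlier result that identifies the dependence on the tube length.

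## 3 Rounding algorithms for TriFac

### 3.1 Model formulation

Let $1\le r<\min\{d_1,d_2\}$. TNN is orthogonally invariant [19, Lemma 1], so TriFac [19, Problem (9)] is the problem

$$f_r(\mathcal M):=\min\{F(\mathcal L):r_{\mathrm t}(\mathcal L)\le r\}. \tag{3}$$

Dropping the regularizer gives

$$e_r(\mathcal M):=\min\{\|\mathcal M-\mathcal L\|_1:r_{\mathrm t}(\mathcal L)\le r\}. \tag{4}$$

An algorithm has *ratio* $\rho$ if, on every input and with probability at least $2/3$, it returns a feasible point whose objective is at most $\rho$ times the minimum.

Our lower bounds concern randomized Turing machines with rational input. They use only the resulting estimate of the optimal value, so they do not depend on how the output tensor is represented. Our upper bounds are deterministic and treat FFTs and SVDs as exact.

### 3.2 Optimization algorithms

The first algorithm rounds the convex solution.

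> **Algorithm 1** (Truncated TRPCA)
>
> 1. Find $\mathcal L^c$ with $F(\mathcal L^c)\le2\min_{\mathcal L}F(\mathcal L)$.
> 2. Return $\hat{\mathcal L}=[\mathcal L^c]_r$.

The second rescales rows and columns before truncating. Put $\nu=d_1+d_2$. For a positive vector $w=(p,q)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, define

$$\mathcal T^w_{ijk}=\mathcal T_{ijk}/\sqrt{p_iq_j}.$$

This rescaling preserves the tubal rank. Increasing $w$ cannot increase any singular value of a Fourier slice of $\mathcal T^w$.

> **Algorithm 2** (Reweighted t-SVD)
>
> 1. Set $w_0=\mathbf 1/\nu$.
> 2. For $t=0,\dots,\nu-1$:
>    - Choose a Fourier slice of $\mathcal M^{w_t}$ with the largest $\sigma_{r+1}$. Let $\mathbf P,\mathbf Q$ hold its $r+1$ leading left and right singular vectors.
>    - Let $h_t\in\mathbb R^\nu$ list the squared row norms of $\mathbf P$ and $\mathbf Q$, divided by $2(r+1)$.
>    - Set $w_{t+1}=w_t+h_t/\nu$.
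> 3. With $w=w_\nu$, return the tensor $\hat{\mathcal L}$ defined by $\hat{\mathcal L}^w=[\mathcal M^w]_r$.

*Complexity analysis* By (2), $\min F\ge\min\{\lambda,1\}\|\mathcal M\|_\star$. Standard convex optimization therefore reaches the accuracy required by Algorithm 1 in polynomial time. Algorithm 2 computes $\nu+1$ t-SVDs.

## 4 Theoretical analysis

### 4.1 Sub-optimality of Algorithms 1 and 2

**Theorem 1** *For every $\mathcal M$ and $\lambda>0$, Algorithm 1 satisfies*

$$F(\hat{\mathcal L})\le\Big(2+3\sqrt{\min\{\lambda,1\}\,d_1d_2d_3}\Big)f_r(\mathcal M).$$

For $d_1=d_2=d$ and the standard weight, the ratio is $2+3d^{3/4}d_3^{1/4}$.

*Proof* Let $\mathcal L^\circ$ attain $f_r=f_r(\mathcal M)$, and put $\mathcal E=\mathcal L^c-\hat{\mathcal L}$. Since $F(\mathcal L^c)\le2f_r$, we have $\|\mathcal E\|_\star\le2f_r$ and $\|\mathcal L^c-\mathcal L^\circ\|_1\le3f_r/\lambda$. By the optimality of truncation and (2), both $\|\mathcal E\|$ and $\|\mathcal E\|_{\mathrm F}$ are at most $3f_r/\lambda$. Using (2) again,

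$$\lambda^2\|\mathcal E\|_{\mathrm F}^2\le\min\{9,6\lambda\}f_r^2.$$

Truncation does not increase TNN, so $F(\hat{\mathcal L})\le2f_r+\lambda\sqrt{d_1d_2d_3}\,\|\mathcal E\|_{\mathrm F}$. □

For Problem (4), the inequalities (2) show that $[\mathcal M]_r$ has ratio $\sqrt{d_1d_2d_3}$. Reweighting removes the first two dimensions.

**Theorem 2** *For every $\mathcal M$ and every $\mathcal L^\circ$ with $r_{\mathrm t}(\mathcal L^\circ)\le r$, Algorithm 2 satisfies*

$$\|\hat{\mathcal L}-\mathcal L^\circ\|_1\le184\,r^{3/2}\sqrt{d_3}\,\|\mathcal M-\mathcal L^\circ\|_1.$$

*In particular, it has ratio $185r^{3/2}\sqrt{d_3}$ for Problem (4).*

The proof uses two lemmas. The first is Schur's test.

**Lemma 1** *Let $s\in\mathbb R^\nu$ list the $l_1$-norms of the horizontal and lateral slices of $\mathcal S$. Let $\Pi_1,\Pi_2$ be the coordinate projections onto the rows and columns with $s_i\le\theta w_i$. Then $\|\Pi_1\widetilde{\mathcal S^w}(\omega)\Pi_2\|\le\theta$ for all $\omega$.*

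*Proof* The number $\alpha_{ij}=\sum_k|\mathcal S_{ijk}|$ bounds $|\widetilde{\mathcal S}(\omega)_{ij}|$. For unit vectors $u,v$ supported on the retained coordinates,

$$\sum_{i,j}\frac{\alpha_{ij}|u_i||v_j|}{\sqrt{p_iq_j}}\le\Big(\sum_{i,j}\frac{\alpha_{ij}|u_i|^2}{p_i}\Big)^{1/2}\Big(\sum_{i,j}\frac{\alpha_{ij}|v_j|^2}{q_j}\Big)^{1/2}\le\theta.\qquad\square$$

**Lemma 2** *Let $\mathbf P,\mathbf Q$ hold $k$ leading left and right singular vectors of $\mathbf Z$. Let $\Pi_1,\Pi_2$ be coordinate projections, and put $\alpha=\|(\mathbf I-\Pi_1)\mathbf P\|_{\mathrm F}^2$ and $\beta=\|(\mathbf I-\Pi_2)\mathbf Q\|_{\mathrm F}^2$. If $\alpha+\beta\le1/4$, then $\sigma_k(\mathbf Z)\le2\sigma_k(\Pi_1\mathbf Z\Pi_2)$.*

*Proof* Put $\sigma=\sigma_k(\mathbf Z)$. Write $\mathbf Z=\mathbf P\Sigma\mathbf Q^{\mathsf H}+\mathbf Z'$, where $\mathbf P^{\mathsf H}\mathbf Z'=0$, $\mathbf Z'\mathbf Q=0$ and $\|\mathbf Z'\|\le\sigma$. Then

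$$\mathbf P^{\mathsf H}\Pi_1\mathbf Z\Pi_2\mathbf Q=(\mathbf P^{\mathsf H}\Pi_1\mathbf P)\Sigma(\mathbf Q^{\mathsf H}\Pi_2\mathbf Q)+\mathbf P^{\mathsf H}(\mathbf I-\Pi_1)\mathbf Z'(\mathbf I-\Pi_2)\mathbf Q.$$

The first term has smallest singular value at least $(1-\alpha)(1-\beta)\sigma\ge3\sigma/4$. The second has norm at most $\sqrt{\alpha\beta}\,\sigma\le\sigma/8$. □

*Proof of Theorem 2* Put $\mathcal S=\mathcal M-\mathcal L^\circ$ and $\xi=\|\mathcal S\|_1$. If $\xi=0$, the output is $\mathcal M$, so assume $\xi>0$. Take $s$ as in Lemma 1, so that $\|s\|_1=2\xi$. Define

$$\theta=16(r+1)\xi,\qquad J_t=\{i:w_{t,i}<s_i/\theta\}.$$

Each $h_t$ is a probability vector. Thus each weight starts at $1/\nu$ and grows by at most $1/\nu$ per step. The increments that coordinate $i$ receives while $i\in J_t$ therefore total at most $s_i/\theta$. Summing over $i$ gives

$$\frac1\nu\sum_{t=0}^{\nu-1}\sum_{i\in J_t}h_{t,i}\le\frac1{8(r+1)}.$$

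So at some step $t$, the rows of $\mathbf P$ and $\mathbf Q$ indexed by $J_t$ have total squared norm at most $1/4$.

Let $\mathbf Z$ be the slice chosen at that step, and let $\Pi_1,\Pi_2$ delete the indices in $J_t$. Since $\mathcal L^\circ$ has tubal rank at most $r$, Lemma 1 gives $\sigma_{r+1}(\Pi_1\mathbf Z\Pi_2)\le\theta$. Lemma 2 then gives $\sigma_{r+1}(\mathbf Z)\le2\theta$. The slice $\mathbf Z$ had the largest $\sigma_{r+1}$, and the weights only increase. Hence the final weights satisfy $\|(\mathcal M-\hat{\mathcal L})^w\|\le2\theta$.

Now put $w'=(p',q')=w+s/\xi$. Then $\|w'\|_1=4$, and $\|\mathcal S^{w'}\|\le\xi$ by Lemma 1. The tensor $\mathcal E=\mathcal L^\circ-\hat{\mathcal L}$ has tubal rank at most $2r$ and satisfies $\|\mathcal E^{w'}\|\le2\theta+\xi\le65r\xi$. By Cauchy–Schwarz,

$$\|\mathcal E\|_1\le\sqrt{d_3\|p'\|_1\|q'\|_1}\,\|\mathcal E^{w'}\|_{\mathrm F}\le2\sqrt{d_3}\cdot\sqrt{2r}\cdot65r\xi\le184r^{3/2}\sqrt{d_3}\,\xi.\qquad\square$$

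### 4.2 Sub-optimality of every polynomial-time algorithm

#### 4.2.1 The main theorem

Fix rationals $0\le a<1$ and $b\ge0$, and consider the weights

$$\lambda=\max\{d_1,d_2\}^{-b}\,d_3^{-a}. \tag{5}$$

The standard weight has $a=b=1/2$. For these weights, Theorem 1 gives ratio $O\big(\sqrt{d_1d_2}\,d_3^{(1-a)/2}\big)$.

The randomized exponential time hypothesis (ETH) says that 3-SAT on $N$ variables has no bounded-error algorithm running in time $2^{o(N)}$.

**Theorem 3** (Optimality of the exponent) *Fix $C,\delta>0$. The following hold for randomized polynomial-time algorithms for Problem (3), with $r$ part of the input.*

*(I) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none has ratio $O\big((d_1d_2)^C\,d_3^{(1-a)/2-\delta}\big)$ for the weights (5).*

*(II) Under the randomized ETH, none has ratio $O\big(d_3^{(1-a)/2}/(\log d_3)^{21+2b}\big)$ for the weights (5), even if $d_1=d_2\le(\log_2d_3)^2$.*

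*(III) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none has ratio $O(d^{1/2-\delta})$ on $d\times d\times d$ tensors with the standard weight, even if $r\le d^\delta$.*

*All three statements also hold for Problem (4), with $a=b=0$ in (I) and (II).*

By (I), Algorithm 1 has the best possible exponent of $d_3$. By (II), it is optimal up to logarithmic factors when the slices have polylogarithmic size. For Problem (4), statement (III) shows that the exponent in Theorem 2 is also optimal when the rank is far below the slice size.

#### 4.2.2 Proof of Theorem 3

We first show that outliers of small $l_1$-norm cannot adapt to independent Fourier slices. The net in the proof comes from Maurey's empirical method [14].

**Lemma 3** *Let $\mathcal A\in\mathbb R^{n\times n\times D}$ be random. Let $\Omega$ be a fixed set of $H$ frequencies at which its Fourier slices are independent. Suppose that, for some $\eta,\gamma>0$,*

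$$\Pr\big[\sigma_n(\widetilde{\mathcal A}(\omega)-\mathbf S)\ge\eta\big]\ge\gamma\qquad\text{for all }\omega\in\Omega\text{ and }\mathbf S\in\mathbb C^{n\times n}. \tag{6}$$

*Put $\Lambda=\log(3n^2D)$ and assume $\gamma H\ge16\Lambda$. Then, with probability at least $1-1/D$,*

$$e_{n-1}(\mathcal A)\ge\frac{\eta\gamma}{12}\sqrt{\frac H\Lambda}.$$

*Proof* Put $m=\lfloor\gamma H/(16\Lambda)\rfloor$ and $\kappa=\eta\sqrt{\gamma m}/2$. Since $m\ge\gamma H/(32\Lambda)$, it suffices to show that $e_{n-1}(\mathcal A)>\kappa$.

Call a tensor an atom if it is zero or $\pm\kappa$ times a coordinate tensor. Let $\mathfrak N$ be the set of averages of $m$ atoms. Then $|\mathfrak N|\le(3n^2D)^m\le e^{\gamma H/16}$.

Fix $\mathcal S'\in\mathfrak N$. By (6) and Chernoff's bound, except with probability $e^{-\gamma H/8}$,

$$\sigma_n\big(\widetilde{\mathcal A}(\omega)-\widetilde{\mathcal S'}(\omega)\big)\ge\eta\quad\text{for at least }\gamma H/2\text{ frequencies in }\Omega. \tag{7}$$

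So (7) holds for all $\mathcal S'\in\mathfrak N$, except with probability $e^{-\gamma H/16}\le1/D$.

On this event, suppose that $\|\mathcal S\|_1\le\kappa$ and $r_{\mathrm t}(\mathcal A-\mathcal S)<n$. The tensor $\mathcal S$ is the mean of a random atom, and every Fourier slice of an atom has Frobenius norm at most $\kappa$. Averaging $m$ independent copies shows that some $\mathcal S'\in\mathfrak N$ satisfies

$$\frac1H\sum_{\omega\in\Omega}\|\widetilde{\mathcal S}(\omega)-\widetilde{\mathcal S'}(\omega)\|_{\mathrm F}^2\le\frac{\kappa^2}m=\frac{\eta^2\gamma}4.$$

Every matrix $\widetilde{\mathcal A}(\omega)-\widetilde{\mathcal S}(\omega)$ is singular, so each frequency in (7) contributes at least $\eta^2$ to the sum. The left side is therefore at least $\eta^2\gamma/2$, a contradiction. □

We next build distributions that satisfy (6). The bound $\eta$ must not depend on $\|\mathbf S\|$, because the outliers may have Fourier slices of size about $\sqrt D$.

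A *literal* is a pair $(i,\epsilon)\in[n]\times\{\pm1\}$. It is true for $x\in\{\pm1\}^n$ if $x_i=\epsilon$. A *test* $\tau$ is a nonempty set of literals with distinct indices. Its random matrix $\mathbf A_\tau\in\mathbb Z^{n\times n}$ is defined as follows:

- column $i$ is $\epsilon\mathbf e_i$ for each $(i,\epsilon)\in\tau$;
- the entries of all other columns are independent and uniform on $[2n]$.

Each true literal of $\tau$ gives a zero column of $\mathbf A_\tau-\operatorname{diag}(x)$. The next lemma provides a converse. It combines the maximal-volume principle [9] with the column-distance argument of smoothed analysis [16].

**Lemma 4** *For every $\mathbf S\in\mathbb C^{n\times n}$ there is a set $B$ of exactly $n$ literals such that every test $\tau\subseteq B$ satisfies*

$$\Pr\big[\sigma_n(\mathbf A_\tau-\mathbf S)\ge1/(4n^4)\big]\ge1/2.$$

*Proof* The $2n$ vectors $\mathbf c_{i,\epsilon}=\epsilon\mathbf e_i-\mathbf S\mathbf e_i$ span $\mathbb C^n$. Choose $n$ of them whose matrix $\mathbf B$ has the largest absolute determinant, and let $B$ be the set of their literals. By Cramer's rule, $\|\mathbf B^{-1}\mathbf c_{i,\epsilon}\|_\infty\le1$ for every literal. Taking half-differences and half-sums over $\epsilon=\pm1$ gives

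$$\|\mathbf B^{-1}\mathbf e_i\|_\infty\le1,\qquad\|\mathbf B^{-1}\mathbf S\mathbf e_i\|_\infty\le1\qquad(i\in[n]). \tag{8}$$

Let $\tau\subseteq B$ have index set $I$, and let $\mathbf X=\mathbf A_\tau-\mathbf S$ have columns $\mathbf X_j$.

Fix $j\notin I$ and condition on all other columns. Choose a unit vector $u$ orthogonal to them, and a coordinate $l$ with $|u_l|\ge n^{-1/2}$. Condition also on all entries of column $j$ except the $l$th. Distinct values of that entry give values of $u^{\mathsf H}\mathbf X_j$ at least $n^{-1/2}$ apart. Thus $|u^{\mathsf H}\mathbf X_j|<1/(2\sqrt n)$ has probability at most $1/(2n)$.

With probability at least $1/2$, each column $j\notin I$ is therefore at distance at least $1/(2\sqrt n)$ from the span of the others. On this event, every $z\in\mathbb C^n$ satisfies

$$|z_j|\le2\sqrt n\,\|\mathbf Xz\|_2\qquad(j\notin I).$$

For $i\in I$, the vectors $\mathbf B^{-1}\mathbf X_i$ are distinct coordinate vectors. By (8), we have $\|\mathbf B^{-1}\mathbf X_j\|_\infty\le2n^2+1$ for $j\notin I$, and $\|\mathbf B^{-1}\mathbf Xz\|_\infty\le\sqrt n\|\mathbf Xz\|_2$. Reading the coordinate of $\mathbf B^{-1}\mathbf Xz$ that belongs to $i\in I$ gives

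$$|z_i|\le\sqrt n\,\big(1+2(n-1)(2n^2+1)\big)\|\mathbf Xz\|_2\le4n^{7/2}\|\mathbf Xz\|_2.$$

Hence $\|z\|_2\le4n^4\|\mathbf Xz\|_2$. □

The set $B$ may contain both literals of an index. To exclude this, we keep three copies of each variable. For $N$ variables put $n=3N$ and identify $[n]$ with $[N]\times[3]$. The $6N$ *consistency tests* are

$$\{((v,c),+1),\ ((v,c'),-1)\},\qquad v\in[N],\quad c\ne c'.$$

If the three copies of every variable agree, each consistency test contains a true literal.

**Lemma 5** *A set of literals that contains no consistency test has at most $3N$ elements. If it has exactly $3N$, it equals $\{((v,c),y_v):v\in[N],\,c\in[3]\}$ for some $y\in\{\pm1\}^N$.*

*Proof* Consider the literals of one variable that lie in the set. If both signs occur, they must all belong to a single copy, so there are two. Otherwise there are at most three. A total of $3N$ forces three literals of one sign for each variable. □

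These lemmas give the reduction.

**Proposition 1** *Let $\varphi$ be a 3-CNF formula on $N$ variables, with $N$ large enough. Let $n=3N$ and $D\ge n^{16}$. In randomized time $\mathrm{poly}(D)$ one can construct $\mathcal A\in\mathbb Q^{n\times n\times D}$ with the following properties.*

*(i) If $\varphi$ is satisfiable, some $\mathcal L$ has $r_{\mathrm t}(\mathcal L)\le n-1$, $\|\mathcal L\|_\star\le3n^3$ and $\|\mathcal A-\mathcal L\|_1\le n+1$.*

*(ii) Otherwise, with probability at least $1-1/D$, we have $e_{n-1}(\mathcal A)\ge c\,n^{-7}\sqrt{D/\log D}$ for an absolute constant $c>0$.*

*Proof* We may assume that the clauses are distinct and nonempty, and that no clause repeats a variable. Each clause gives a test on the first copies of its variables. Together with the consistency tests, there are at most $8N^3+6N\le n^3$ tests.

Independently for each $\omega\in\Omega=\{0,\dots,\lfloor D/2\rfloor\}$, choose one of these tests $\tau$ uniformly, sample $\mathbf A_\tau$, and set

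$$\widetilde{\mathcal A}(\omega)=\widetilde{\mathcal A}(-\omega)=\mathbf A_\tau.$$

This defines a real tensor. At the end we round its entries to rationals with total $l_1$ error at most one. This changes every distance $\|\mathcal A-\mathcal L\|_1$ by at most one, so we analyze the tensor before rounding.

(i) Let $x$ be a satisfying assignment, copied three times. Let $\mathcal S$ have frontal slice $\operatorname{diag}(x)$ at index $0$ and vanish elsewhere. Then $\|\mathcal S\|_1=n$, and every Fourier slice of $\mathcal S$ equals $\operatorname{diag}(x)$. Each Fourier slice of $\mathcal L=\mathcal A-\mathcal S$ has a zero column. Its entries have modulus at most $2n+1$, so its nuclear norm is at most $3n^3$.

(ii) Given $\mathbf S$, take $B$ from Lemma 4. If $B$ contains no consistency test, it is given by a sign vector $y$ as in Lemma 5. The assignment $-y$ violates some clause, and the test of that clause lies in $B$. So in every case $B$ contains one of our tests.

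Thus (6) holds with $\eta=1/(4n^4)$ and $\gamma=1/(2n^3)$. Apply Lemma 3 with $H\ge D/2$. Since $D\ge n^{16}$, its hypothesis on $H$ holds and the rounding error is negligible. □

It remains to account for the TNN term. Periodic repetition shrinks TNN and leaves the $l_1$ problem unchanged.

**Lemma 6** *For integers $R,T\ge1$, let $\Phi\mathcal A\in\mathbb R^{nR\times nR\times DT}$ be the periodic extension of $\mathcal A\in\mathbb R^{n\times n\times D}$ in all three modes, divided by $R^2T$. Then $e_r(\Phi\mathcal A)=e_r(\mathcal A)$. Moreover, whenever $r_{\mathrm t}(\mathcal L)\le r$,*

$$e_r(\mathcal A)\le\frac{f_r(\Phi\mathcal A)}\lambda\le\frac{\|\mathcal L\|_\star}{\lambda RT}+\|\mathcal A-\mathcal L\|_1. \tag{9}$$

*Proof* Let $\mathbf J$ be the $R\times R$ all-ones matrix. The Fourier slice of $\Phi\mathcal L$ at $T\omega$ is $R^{-2}\mathbf J\otimes\widetilde{\mathcal L}(\omega)$, and the other slices vanish. So $\Phi$ preserves the tubal rank and the $l_1$-norm, and divides TNN by $RT$. This proves the upper bounds.

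Conversely, given a tensor of the larger size, add the frontal slices whose indices agree modulo $D$. This retains the Fourier slices at multiples of $T$. Then keep one independent uniformly random row and column from each residue class modulo $n$, and multiply by $R^2$.

The resulting linear map sends $\Phi\mathcal A$ to $\mathcal A$. It does not increase the tubal rank, nor the $l_1$-norm in expectation. Hence $e_r(\mathcal A)\le e_r(\Phi\mathcal A)\le f_r(\Phi\mathcal A)/\lambda$. □

*Proof of Theorem 3* Take $\mathcal A$ from Proposition 1, and put $\mathcal M=\Phi\mathcal A$ and $r=n-1$.

For (I) and (II), choose $R=1$ and $T=\lceil D^{a/(1-a)}\rceil$. Then

$$d_3=DT=\Theta(D^{1/(1-a)}),\qquad\lambda T=n^{-b}D^{-a}T^{1-a}\ge n^{-b}. \tag{10}$$

By (9), a satisfiable formula gives $f_r(\mathcal M)/\lambda\le5n^{3+b}$. An unsatisfiable one gives $f_r(\mathcal M)/\lambda\ge cn^{-7}\sqrt{D/\log D}$ with probability at least $1-1/D$. Up to a constant, the two cases are separated by the factor

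$$\frac{d_3^{(1-a)/2}}{n^{10+b}\sqrt{\log d_3}}. \tag{11}$$

An algorithm whose ratio is asymptotically smaller than (11) therefore decides 3-SAT with bounded error.

For (I), take $D=n^k$ for a constant integer $k\ge16$ with $k\delta>2C+10+b$. The decision procedure then runs in polynomial time.

For (II), take $D=2^{\lceil\sqrt n\rceil}$. Then $n\le(\log_2d_3)^2$, and (11) exceeds the stated ratio by a factor of order at least $\sqrt{\log d_3}$. The procedure runs in time $2^{O(\sqrt N)}$.

For (III), take $D=n^k$, $T=1$ and $R=D/n$. All three dimensions equal $D$, and $\lambda R=1/n$. The separation is of order $n^{-11}\sqrt{D/\log D}$. Any integer $k\ge16$ with $k\delta>11$ suffices, and it also gives $r\le D^\delta$.

For Problem (4), use $T=1$ and the identity $e_r(\mathcal M)=e_r(\mathcal A)$ in the same arguments. □

## 5 Extensions and differences with prior works

### 5.1 Extension to slices of fixed size

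In Theorem 3 the slices grow with the formula. We now store the assignment along the tubes instead, so that the slices have constant size.

A random $K$-SAT formula has independent clauses. Each clause has a uniformly random ordered tuple of $K$ distinct variables and independent uniform signs. A *refuter* is a randomized polynomial-time algorithm that accepts every satisfiable formula, and rejects a random formula, each with probability $1-o(1)$.

Known refuters need roughly $N^{K/2}$ clauses [1], and sum-of-squares methods cannot improve this exponent in polynomial time [11]. The use of refutation as a hardness assumption goes back to Feige [7].

**Theorem 4** *Fix $K\ge3$ and $1<s<K$. Suppose that Problem (3), with the weights (5) and $r=3K-1$, has a polynomial-time algorithm of ratio $O(d_3^\beta)$ on $3K\times3K\times d_3$ tensors, where*

$$\beta<\frac{(1-a)(s-1)}{2K}.$$

*Then random $K$-SAT with $N$ variables and $\lceil N^s\rceil$ clauses has a refuter. The same holds for Problem (4) with $a=0$.*

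For example, take $9\times9$ slices and the standard weight. A ratio $d_3^\beta$ with $\beta<1/24$ would refute random 3-SAT with $N^s$ clauses for some $s<3/2$.

*Proof* The numbers $D_l=1+lK!N$, for $l\in[K]$, are pairwise coprime and exceed $2N$. Put $D=\prod_lD_l=\Theta(N^K)$.

Keep only the first clause on each tuple. Give the clause on $(v_1,\dots,v_K)$ the frequency $\omega\in\mathbb Z_D$ with $\omega\equiv v_l\pmod{D_l}$ for all $l$. These frequencies form a set $\Omega$ disjoint from $-\Omega$.

Use the tests of Sect. 4.2.2 with the $K$ positions of a clause as the variables, so that $n=3K$. A clause with signs $\epsilon_1,\dots,\epsil_K$ has the test $\{((l,1),\epsilon_l):l\in[K]\}$. Independently for each $\omega\in\Omega$, choose $\tau$ uniformly among this test and the $6K$ consistency tests. Sample $\mathbf A_\tau$ and set $\widetilde{\mathcal A}(\pm\omega)=\mathbf A_\tau$. At all other frequencies, use one fixed realization of the matrix of a consistency test. Round as before.

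Suppose that $x$ satisfies the formula. Define

$$y_l(\omega)=\begin{cases}x_v&\text{if }\omega\equiv\pm v\pmod{D_l}\text{ with }v\in[N],\\1&\text{otherwise.}\end{cases}$$

This function is even, $D_l$-periodic and $\pm1$-valued. Its inverse Fourier transform is therefore real, has at most $D_l$ nonzero entries, and has $l_2$-norm one. So its $l_1$-norm is at most $\sqrt{D_l}$.

Let $\widetilde{\mathcal S}(\omega)$ be diagonal, with entry $y_l(\omega)$ at each index $(l,c)$. Then $\|\mathcal S\|_1=O(\sqrt N)$. Before rounding, every Fourier slice of $\mathcal A-\mathcal S$ has a zero column and bounded entries. Take $R=1$ and $T$ as in (10). By (9),

$$f_r(\Phi\mathcal A)/\lambda=O(\sqrt N).$$

Now let the formula be random. Since $s<K$, we have $|\Omega|\ge N^s/2$ with probability $1-o(1)$. Conditionally on the tuples, the slices in $\Omega$ are independent.

Fix $\mathbf S$ and take $B$ from Lemma 4. By Lemma 5, either $B$ contains a consistency test, or it contains the clause test with probability $2^{-K}$ over the signs. Hence (6) holds with the constants $\eta=1/(4n^4)$ and $\gamma=2^{-K-1}/(6K+1)$. By Lemma 3 and (9), with probability $1-o(1)$,

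$$f_r(\Phi\mathcal A)/\lambda\ge c_K\sqrt{N^s/\log N},$$

where $c_K>0$ depends only on $K$.

Since $d_3=\Theta(N^{K/(1-a)})$, the assumed ratio is $o(N^{(s-1)/2}/\sqrt{\log N})$. The median of $N$ runs of the algorithm separates the two cases with probability $1-o(1)$. For Problem (4), the same two bounds hold for $e_r(\mathcal A)$. □

### 5.2 Differences with prior works

First, we compare with TriFac [19].

1. The sub-optimality bound in [19] is additive and concerns one algorithm. Our bounds are multiplicative, and the lower bounds apply to every polynomial-time algorithm under the stated hypotheses.
2. The robust completion model of [19] contains Problem (3) as the fully observed case, so it inherits our lower bounds.

Second, we compare with matrix approximation [3, 8, 13, 17].

1. The SVD has ratio $\sqrt{d_1d_2}$ for matrices, so no matrix lower bound can exceed that factor. Theorem 3 exceeds every polynomial in $d_1d_2$.
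2. For fixed rank, matrices admit a constant ratio. By Theorem 4, tensors do not, unless sparse random formulas can be refuted.

Finally, two ideas come from other areas. Excluding short descriptions of random data by counting, as in Lemma 3, is standard in the hardness of learning [6, 15]. The leverage-based weights of Algorithm 2 are related in spirit to Lewis weights [5].

## 6 Conclusion

Up to polynomial factors in the slice size, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time ratio for TriFac with the standard weight has exponent exactly $1/4$ in the tube length. For the pure $l_1$ problem the exponent is $1/2$. Truncating the convex solution attains the first, and truncating the data attains the second.

These are worst-case statements and do not conflict with exact recovery for incoherent signals. Our lower bounds also require the output to respect the given tubal rank. We leave open the best ratio when that rank may be exceeded by a constant factor, and the exact exponent for a fixed tubal rank.
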